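# Additive Guarantees at LP Cost for the Uniform Survivable Network Design Problem in Hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a hypergraph on $n$ vertices with nonnegative hyperedge costs, we ask how close one can come to $k$-edge-connectivity while spending no more than the optimum of the LP relaxation. The answer is governed by $d_{\max}$, the largest degree of a hyperedge of positive cost. If $d_{\max}=2$, connectivity $k-6$ can be reached in polynomial time. In general, a deterministic algorithm loses $O(d_{\max}\log n)$ and a randomized one loses $O(\sqrt{d_{\max}}\log n)$. When all positive costs are equal, $\log n$ may be replaced by $\log 2k$. At this budget, a loss logarithmic in both $n$ and $k$ can be unavoidable already for $d_{\max}=3$. The upper bounds extend to all integer-valued symmetric crossing supermodular requirement functions, but not to all weakly supermodular ones.

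**Keywords:** survivable network design problem, hypergraph, connectivity, LP rounding, laminar family, discrepancy

## 1 Introduction

In the survivable network design problem in hypergraphs (SNDPHG), one seeks a cheapest set of hyperedges that joins every two vertices $s,t$ by $r_{st}$ hyperedge-disjoint paths. Zhao, Nagamochi and Ibaraki [13] approximated it within $d_{\max}\mathcal H(r_{\max})$, where $r_{\max}$ is the largest requirement and $\mathcal H$ is the harmonic function. They later obtained the ratio $d_{\max}$ [14] (see also [3]). Their parameter $d_{\max}$ ignores hyperedges of zero cost, which may be arbitrarily large.

These algorithms meet all requirements and exceed the LP cost. We ask the opposite question: if the LP cost may not be exceeded, how many paths must be given up, and how does this *loss* depend on $d_{\max}$?

For graphs with the uniform requirement $r_{st}=k$, the loss is a constant. Hershkowitz, Klein and Zenklusen [7] proved that it is at most 10. Kumar and Swamy [9] reduced it to 2 for even $k$ and 3 for odd $k$, and Fu, Klein and Koh [5] obtained loss 1 for $k=3$. The uncrossing argument of [9] applies to symmetric crossing supermodular functions with a certain parity property, and its parity-free variant pays 1.5 times the LP cost. One zero-cost hyperedge of degree 3 can destroy that property. We know of no comparable result for hypergraphs.

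In this paper we show that, for uniform requirements, the behavior changes between $d_{\max}=2$ and $d_{\max}=3$. In the first case the loss is at most 6, whatever the zero-cost hyperedges are. Under any fixed bound $d_{\max}\le d$ with $d\ge3$, the worst-case loss is $\Theta(\log n)$. If all positive costs are equal, it is $\Theta(\log k)$ as a function of $k$. For such costs, the multiplicative factor $d_{\max}\mathcal H(k)$ of [13] can thus be exchanged for an additive loss of at most the same order.

The main tool is a stability lemma. If the cuts of a laminar family are nearly tight, and the cuts crossing none of them are nearly satisfied, then every cut is nearly satisfied. The error does not depend on the size or depth of the family. Our algorithm therefore ignores all crossing cuts and only controls the discrepancy of one growing laminar family.

The idea behind this lemma is close to the treatment of contracted sets of a graph in [7]. To control discrepancy we adapt the linear-algebraic method of Beck and Fiala [1], the counting argument of Jain [8], the bounds for permutations in [2, 12], and the random walk of Lovett and Meka [10]. The logarithmic lower bound uses the three permutations of Newman, Neiman and Nikolov [11]. Permutation discrepancy was linked to LP rounding for bin packing in [4].

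Section 2 fixes the notation and the condition on requirements. Section 3 describes the algorithm, and Sect. 4 analyzes it. Section 5 applies the result to the SNDPHG and proves the lower bounds. Section 6 shows that general requirements behave differently.

## 2 Definitions and Formulation

Let $(V,E)$ be a hypergraph with $n=|V|\ge2$ and costs $c\ge0$. The degree of a hyperedge is its number of endpoints, which is at least 2. A *cut* is a nonempty proper subset of $V$. A set $X$ *splits* a set $R$ if both $R\cap X$ and $R-X$ are nonempty, and $X$ *crosses* $R$ if it splits both $R$ and $V-R$. Let $\delta(S)$ be the set of hyperedges split by $S$, and write $\delta_F(S)=\delta(S)\cap F$ and $x(F)=\sum_{e\in F}x_e$.

The requirement is a function $r$ on the cuts, given by a value oracle. Negative values are allowed. We consider

$$
\text{(IP)}\qquad \min\ c\cdot x\quad\text{s.t.}\quad x(\delta(S))\ge r(S)\ \text{ for all cuts }S,\qquad x\in\{0,1\}^E.
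$$

Let (LP) be the relaxation to $x\in[0,1]^E$. We assume that it is feasible and denote its optimum by $\tau$. The *slack* of $S$ at $x$ is $x(\delta(S))-r(S)$, and $S$ is *tight* if its slack is zero. The vector $x$ *covers* $r$ if no slack is negative.

**Definition 1 (loss)** A set $F\subseteq E$ has loss at most $\ell$ if $|\delta_F(S)|\ge r(S)-\ell$ for every cut $S$.

**Condition 1** The function $r$ is symmetric and crossing supermodular. That is, $r(S)=r(V-S)$ for every cut $S$, and crossing cuts $X,Y$ satisfy

$$r(X)+r(Y)\le r(X\cap Y)+r(X\cup Y).\tag{1}$$

Applying (1) to $X$ and $V-Y$ shows that crossing cuts also satisfy

$$r(X)+r(Y)\le r(X-Y)+r(Y-X).\tag{2}$$

Condition 1 is preserved by positive scaling and by subtracting a constant. Since hypergraph cut functions are symmetric and submodular, it is also preserved by subtracting $x(\delta(\cdot))$ for any $x\ge0$. We may therefore select all zero-cost hyperedges in advance and subtract their contribution from $r$. In Sects. 3 and 4 all costs are positive and all degrees are at most $d=d_{\max}$.

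For fixed $s,t$, the slack is submodular on the lattice $\{S\mid s\in S,\ t\notin S\}$. Hence (LP) can be solved in polynomial time by submodular function minimization and the ellipsoid method [6]. The input function $r$ is integer-valued, but intermediate functions may take dyadic rational values.

## 3 A Rounding Algorithm for (IP)

Fix a vertex $\rho$. The algorithm keeps a laminar family $\mathcal L$ of cuts that avoid $\rho$, so $|\mathcal L|<2n$. A cut avoiding $\rho$ is *free* if it is not in $\mathcal L$ and crosses no member of $\mathcal L$. Some members of $\mathcal L$ are *guarded*, and the algorithm keeps their slack unchanged.

The input is a vector $x\in[0,1]^E$ covering a function $r$ that satisfies Condition 1. Let $Q$ be the set of initially fractional coordinates and let $m=|Q|$. Let $a(S)\in\{0,1\}^Q$ be the incidence vector of $\delta_Q(S)$, with $a(\emptyset)=0$. The *distance* between $S$ and $S'$ is the Hamming distance between $a(S)$ and $a(S')$.

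**Table 1: Rounding algorithm**

```
1  L ← ∅
2  WHILE x has more than q fractional coordinates
3     choose z ≠ 0, vanishing on the integral coordinates of x,
         with c·z ≤ 0 and z(δ(S)) = 0 for all guarded S ∈ L
4     θ ← the largest value such that x + θz ∈ [0,1]^E and
         no free cut has negative slack at x + θz
5     x ← x + θz
6     IF some free cut is tight THEN add one such cut to L
7  Output x
```

We use three rules for the threshold $q$ and the guards.

- **Rule A.** Let $q=2n$ and guard every member.
- **Rule B** (for $d=2$ and integer-valued $r$). Let $q=0$. Guard $S$ as long as $\delta(S)$ contains at least four currently fractional edges.
- **Rule C.** Let $q=m/2$. Guard a new member permanently if its distance from $\emptyset$ and from every guarded member is at least $4d$. Otherwise never guard it.

In the next two proofs, an endpoint of a hyperedge is *owned* by the smallest set containing it in the laminar family under discussion. In a nonempty laminar family, the members with two or more children are fewer than the leaves.

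**Lemma 1** Let $\mathcal N$ be a laminar family of cuts whose members have distance at least $t>0$ from each other and from $\emptyset$. Then $|\mathcal N|\le 2dm/t$.

**Proof.** The hyperedges of $Q$ have at most $dm$ endpoints. A leaf owns at least $t$ of them. So does a member $S$ with a unique child $S'$, since a hyperedge in exactly one of $\delta(S)$ and $\delta(S')$ meets $S-S'$. Thus there are at most $dm/t$ members of these two kinds, and the other members are no more numerous. □

**Lemma 2** Under each rule, step 3 can always be performed, and the algorithm runs in polynomial time.

**Proof.** It suffices to show that the guard equations, restricted to the currently fractional coordinates, have rank smaller than the number of those coordinates. The sign of a nonzero solution can then be chosen so that $c\cdot z\le0$. For Rule A this follows from $|\mathcal L|<2n$, and for Rule C it follows from Lemma 1.

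For Rule B we use the count of [8]. Let $Q'\ne\emptyset$ be the current set of fractional edges, and let $\mathcal G$ be a family of guarded members whose restricted equations form a basis. We may assume $\mathcal G\neq\emptyset$. A guarded member $S$ has been guarded since its insertion. It is therefore tight, and $x(\delta_{Q'}(S))$ is an integer.

Each leaf of $\mathcal G$ owns at least four endpoints of edges of $Q'$. Each member with one child owns at least two. Indeed, with none its equation would equal that of its child, and with exactly one the corresponding edge would have an integer value. Since leaves outnumber branching members, $2|Q'|>2|\mathcal G|$.

Every iteration makes a coordinate integral or enlarges $\mathcal L$, so there are at most $m+2n$ iterations. For steps 4 and 6 we need a free cut of minimum slack. For $R\in\mathcal L\cup\{V\}$, call its children and its remaining single vertices the *parts* of $R$. The free cuts with more than one vertex are exactly the sets that avoid $\rho$ and are unions of at least two, but not all, parts of some $R$. We enumerate the singletons. For the other free cuts we fix $R$, two included parts and one excluded part (namely $\{\rho\}$ if $R=V$), and minimize a submodular function. This separation routine also yields $\theta$ in polynomial time [6].

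Finally, $z$ can be taken to be an integer vector of polynomial length. Each iteration then adds only polynomially many bits to a common denominator of $x$. □

The algorithm never increases the cost or changes an integral coordinate. Free cuts always have nonnegative slack, because enlarging $\mathcal L$ only shrinks the family of free cuts.

## 4 Proof of Performance Guarantee

The next lemma accounts for the cuts that the algorithm ignores.

**Lemma 3** Let $f$ satisfy Condition 1, let $\mathcal L$ be a laminar family of cuts, and let $\alpha,\beta\ge0$. Suppose that $f(X)\le\alpha$ for every cut $X$ crossing no member of $\mathcal L$, and that $f(S)\ge-\beta$ for all $S\in\mathcal L$. Then $f(X)\le2\alpha+\beta$ for every cut $X$.

We apply it to $f=r-x(\delta(\cdot))$ with $x\ge0$. By symmetry it gives the following statement.

> (∗) If all free cuts have nonnegative slack and all members of $\mathcal L$ have slack in $[-\alpha,\alpha]$, then $x$ covers $r-3\alpha$.

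**Lemma 4** Let $r$ satisfy Condition 1, and let $x\in[0,1]^E$ cover $r$ and have $m$ fractional coordinates. One can find $y\in[0,1]^E$ that agrees with $x$ on its integral coordinates, has at most $m/2$ fractional coordinates, satisfies $c\cdot y\le c\cdot x$, and covers $r-g$. Here $g=12d$ for a deterministic polynomial time algorithm, and $g$ is an integer of order $O(\sqrt d)$ for a randomized algorithm with expected polynomial running time.

We first derive the main theorem from these two lemmas. Let $r_{\max}=\max\{1,\max_S r(S)\}$, and let $C$ be the ratio of the largest to the smallest positive cost.

**Theorem 1** Suppose that $r$ is integer-valued and satisfies Condition 1, and that (LP) is feasible. One can find $F\subseteq E$ with $c(F)\le\tau$ whose loss is at most any chosen one of

1. $6$, provided that $d_{\max}=2$;
2. $g(\log_2n+2)$;
3. $2+g\,(4+2\lceil\log_2(2r_{\max}C)\rceil)$.

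The first bound is achieved in deterministic polynomial time. For the other two, $g$ and the running time are as in Lemma 4.

**Proof.** Let $x^*$ be an optimal solution of (LP).

*Bound 1.* Run the algorithm on $x^*$ with Rule B. When a member $S$ is first unguarded, it is tight and $\delta(S)$ contains at most three fractional edges. If there are any, their values sum to 1 or 2. Hence the final slack of $S$ lies in $[-2,2]$, and (∗) gives loss at most 6.

*Bound 2.* Run the algorithm on $x^*$ with Rule A. By (∗) with $\alpha=0$, the output still covers $r$. It has at most $2n$ fractional coordinates, so at most $\log_2n+2$ applications of Lemma 4 make it integral.

*Bound 3.* Put $K=r_{\max}$ and $p=\lceil\log_2|E|\rceil$. The vector $(1-1/K)x^*$ covers $r-1$. Round its coordinates down to multiples of $2^{-p}$. The result $x^p$ covers $r-\ell_p$, where $\ell_p=2$.

For $i=p-1,\dots,0$ we construct $x^i\in[0,1]^E$, with coordinates that are multiples of $2^{-i}$, covering $r-\ell_i$. Write $2^ix^{i+1}=u+w$ with $u$ integral and $w\in\{0,\frac12\}^E$. Then $w$ covers $2^i(r-\ell_{i+1})-u(\delta(\cdot))$, which satisfies Condition 1. Starting from $w$, apply Lemma 4

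$$q_i=i+1+\lceil\log_2(2KC)\rceil$$

times, and round the remaining fractional coordinates up to obtain $w'$. Set $x^i=2^{-i}(u+w')$ and $\ell_i=\ell_{i+1}+2^{-i}gq_i$. Since $w'_e=0$ whenever $w_e=0$, we have $x^i\le1$.

Let $m_i$ be the size of the support of $w$. Then $c\cdot x^{i+1}\ge2^{-i-1}m_ic_{\min}$, and at most $2^{-q_i}m_i$ coordinates are rounded up. Therefore

$$c\cdot x^i-c\cdot x^{i+1}\le2^{-i-q_i}m_ic_{\max}\le\frac{2^{-i-1}}{K}\,c\cdot x^{i+1}.$$

By induction, $c\cdot x^i\le(1-1/K)\tau+(\tau/K)\sum_{j=i}^{p-1}2^{-j-1}\le\tau$. The vector $x^0$ is integral, and summing the increments of $\ell_i$ gives the stated loss. □

**Proof of Lemma 3.** We may assume that $X$ crosses a member of $\mathcal L$. Let $\mathcal C$ consist of the members crossed by $X$ together with their complements. Choose an inclusion-minimal $R\in\mathcal C$. Since $V-R\in\mathcal C$, there is also an inclusion-minimal $R'\in\mathcal C$ disjoint from $R$. Define the nonempty sets

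$$A=R\cap X,\quad B=R-X,\quad A'=R'\cap X,\quad B'=R'-X.$$

We claim that none of them crosses a member $S$ of $\mathcal L$. As $S$ and $R$ do not cross, some $S'\in\{S,V-S\}$ satisfies $R\subseteq S'$ or $S'\subsetneq R$. In the first case no subset of $R$ crosses $S$. In the second case $X$ does not cross $S'$, by the minimality of $R$. But $X$ splits $V-R\subseteq V-S'$, so it cannot split $S'$. Thus $S'$ lies in one of $A,B$ and is disjoint from the other. The same reasoning applies to $R'$, which proves the claim. Hence $f\le\alpha$ on all four sets.

We now have

$$
\begin{aligned}
f(X)+f(R)&\le f(A)+f(X\cup B),\\
f(X)+f(R')&\le f(A')+f(X\cup B'),\\
f(X\cup B)+f(X\cup B')&\le f(B)+f(B').
\end{aligned}
$$

The first two inequalities are instances of (1). The third is an instance of (2) if $X\cup B\cup B'\ne V$, and otherwise it is an equality by symmetry. Adding them and using $f(R),f(R')\ge-\beta$ gives $2f(X)\le4\alpha+2\beta$. □

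**Proof of Lemma 4.** For the deterministic bound, use Rule C. Guarded members remain tight. Any other member $S$ is tight at insertion, and is then at distance less than $4d$ from some $G$ that is guarded or empty. From that time $a(G)\cdot x$ is constant, and each coordinate changes by at most 1 in total. The final slack of $S$ therefore lies in $[-4d,4d]$, and (∗) gives $g=12d$.

The rest of this section proves the randomized bound. If $m<8$, round all fractional coordinates down. Otherwise we move a vector $y$, initially $x$, by small random steps in $\mathbb R^Q$. Before each step, we add free cuts of slack less than 1 to an initially empty family $\mathcal L$, one at a time, until none remains.

Let $J=\lceil\log_2(16d)\rceil$. We keep subfamilies $\mathcal N_0,\dots,\mathcal N_J$ of $\mathcal L$. A new member joins each $\mathcal N_j$ for which its distance from $\emptyset$ and from all earlier members of $\mathcal N_j$ is at least $2^j$. By Lemma 1,

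$$|\mathcal N_j|\le2^{J-j}m/8.\tag{3}$$

After this update, for each $j<J$ such that the new member $S$ joined $\mathcal N_j$, choose $S'\in\mathcal N_{j+1}\cup\{\emptyset\}$ at distance less than $2^{j+1}$ from $S$, possibly $S'=S$. Call $v=a(S)-a(S')$ a *link* of level $j$. Every member is at distance zero from a set in $\mathcal N_0\cup\{\emptyset\}$. Following the links, we see that at insertion its vector $a(S)$ is a sum of at most one existing link of each level and at most one vector $a(G)$ with $G\in\mathcal N_J$.

The *drift* of a link $v$ is the change in $v\cdot y$ since its creation. A link of level $j$ is *frozen* once its absolute drift reaches

$$b_j=20\sqrt{2^j(J-j)}.$$

A coordinate $e\in Q$ is *frozen* once $y_e\le1/m$ or $y_e\ge1$. Let $W\subseteq\mathbb R^Q$ be the space of vectors that vanish on frozen coordinates and are orthogonal to $c$, to all frozen links, and to $a(G)$ for all $G\in\mathcal N_J$. A step adds $\eta P\xi$ to $y$. Here $\eta=m^{-2}$, $P$ is the orthogonal projection onto the current $W$, and $\xi$ is a fresh uniform vector in $\{-1,1\}^Q$. We make $32/\eta^2$ steps.

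*The loss.* Each step preserves the cost and has $\ell_1$-norm at most $\eta m=1/m$. Thus $0\le y_e\le1+1/m$, free cuts keep nonnegative slack, and each member has slack in $[0,1)$ at insertion. The absolute drift of a level $j$ link never exceeds $b_j+1$. Hence the final slack of every member has absolute value at most

$$1+2\sum_{j<J}(b_j+1)=O(2^{J/2})=O(\sqrt d).$$

By (∗), $y$ covers $r-O(\sqrt d)$. Round every frozen coordinate down to an integer. This does not increase the cost, and it lowers each cut by at most 1.

*The progress.* For a link $v$ of level $j$ and any real $\lambda$,

$$\mathbb E\big[e^{\lambda\eta\,v\cdot P\xi}\mid\text{past}\big]\le e^{\lambda^2\eta^2\|Pv\|_2^2/2}\le e^{\lambda^2\eta^22^j}.$$

Apply this to the $i$-th link of level $j$, taking $v=0$ as long as that link does not exist. A frozen link keeps its drift, so the exponential Markov inequality bounds its probability of freezing by

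$$2\exp\!\big(-b_j^2/(128\cdot2^j)\big)\le2e^{-3(J-j)}.$$

By (3), the expected number of frozen links is at most $\frac m4\sum_{i\ge1}(2e^{-3})^i<m/16$.

The steps are martingale differences, each with conditional expected squared norm $\eta^2\dim W$. Since $W$ only shrinks,

$$32\,\mathbb E[\dim W_{\rm final}]\le\mathbb E\|y-x\|_2^2\le2m,$$

where $y$ is the end of the walk. The cost and $\mathcal N_J$ each impose at most $m/8$ equations on $W$. So the expected number of frozen coordinates is at least

$$m-\frac m{16}-\frac m{16}-\frac m8-\frac m8=\frac{5m}8.$$

At least $m/2$ coordinates therefore freeze with probability at least $1/4$. We restart from $x$ until this happens. Each trial has polynomially many steps, and its projections are rational matrices of polynomial length. □

## 5 Survivable Network Design Problem in Hypergraphs

We now return to path requirements. The relaxation of the SNDPHG is (LP) with $r(S)=\max\{r_{st}\mid s\in S,\ t\notin S\}$. The uniform problem is the case $T=V$ of the next theorem.

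**Theorem 2** Consider a feasible instance with $r_{st}=k\ge1$ for all pairs in a set $T\subseteq V$, $|T|\ge2$, and no other requirements. Suppose that every hyperedge of positive cost is contained in $T$. One can find a set of hyperedges of cost at most $\tau$ that joins every pair in $T$ by at least $k-\ell$ hyperedge-disjoint paths, where

- $\ell=6$ if $d_{\max}=2$, in deterministic polynomial time;
- $\ell=O(d_{\max}\log\min\{|T|,2kC\})$ in deterministic polynomial time;
- $\ell=O(\sqrt{d_{\max}}\log\min\{|T|,2kC\})$ in expected polynomial time.

**Proof.** Select the set $E_0$ of zero-cost hyperedges. For $\emptyset\ne S\subsetneq T$, define

$$r'(S)=k-\min\{|\delta_{E_0}(X)|\mid X\subseteq V,\ X\cap T=S\}.$$

The minimum is symmetric and submodular in $S$, and it is found by a minimum cut computation. Thus $r'$ satisfies Condition 1 on $T$. Since the remaining hyperedges lie in $T$, the LP for $r'$ also has optimum $\tau$. Theorem 1 and Menger's theorem finish the proof. □

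If $T=V$ and hyperedges may be bought repeatedly, we also obtain a randomized $(1+O(\sqrt{d_{\max}}\log n/k))$-approximation algorithm with no loss of connectivity. Let $\ell$ be the second bound of Theorem 1, rounded up. Scale an optimal fractional solution by $1+\ell/k$, buy its integer part, and apply Theorem 1 to what remains of the requirement $k+\ell$.

We next show that the logarithm is necessary, and that $\sqrt{d_{\max}}$ cannot be replaced by a smaller power of $d_{\max}$.

**Theorem 3** There are feasible instances with $r\equiv k$ and costs in $\{0,1\}$ in which every set of cost at most $\tau$ has loss at least

1. $h/6$, where $d_{\max}=3$, $k=3^h$ and $n=3k+1$, for any integer $h\ge1$;
2. $\sqrt d/4-1/2$, where $d_{\max}=k=d$ and $n=2d+1$, for any power of two $d\ge2$.

**Proof.** Both instances consist of a tree on $V$ and a set $E_1$ of $k$ unit-cost hyperedges. For each tree edge, let $S$ be one side of its fundamental cut, and replace the edge by $k-\lfloor|\delta_{E_1}(S)|/2\rfloor\ge k/2$ parallel edges of zero cost. Give these edges value 1 and the hyperedges of $E_1$ value $1/2$. Fundamental cuts then have value at least $k$. So do all other cuts, since they split at least two tree edges. Hence $\tau\le k/2$.

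Let $c(F)\le\tau$. Define $\chi(e)=-1$ on $E_1\cap F$ and $\chi(e)=1$ on $E_1-F$, so that $\chi(E_1)\ge0$. A fundamental cut $S$ falls short of $k$ by at least

$$\lfloor|\delta_{E_1}(S)|/2\rfloor-|\delta_{E_1\cap F}(S)|\ \ge\ \big(\chi(\delta_{E_1}(S))-1\big)/2.\tag{4}$$

*Instance 1.* Index $E_1$ by $\mathbb Z_3^h$. For $j\in\mathbb Z_3$, let $\pi_j$ be the lexicographic order in which digits are ranked $j,j+1,j+2$. The tree consists of a center with three paths of $k$ vertices attached. The vertices of path $j$, read from its tip, represent $E_1$ in the order $\pi_j$. Each hyperedge consists of its three representatives. For fundamental cuts $S$, the sets $\delta_{E_1}(S)$ are then exactly the nonempty prefixes of the three orders.

We need the one-sided bound of [11], and include a proof for completeness. For any signing of $\mathbb Z_3^h$, let $\sigma$ be its sum, which is odd. Let $M$ be the sum, over the three orders, of the largest prefix sum, with the empty prefix allowed. We claim

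$$M\ge h+2+\sigma+\min\{0,\sigma\}.\tag{5}$$

This is immediate for $h=0$. For $h>0$, divide the elements into three blocks by their first digit, with corresponding values $\sigma_i$ and $M_i$. Block $i$ is preceded by block $i-1$ in two orders and by block $i+1$ in one. By induction,

$$M\ge M_i+2\sigma_{i-1}+\sigma_{i+1}\ge h+1+\sigma+\min\{\sigma_{i-1},\ \sigma_{i-1}+\sigma_i\}.$$

The numbers $\sigma_i-\sigma/3$ sum to zero, so some cyclic shift of them has nonnegative partial sums. Thus some $i$ has $\sigma_{i-1}\ge\sigma/3$ and $\sigma_{i-1}+\sigma_i\ge2\sigma/3$. As $\sigma\ne0$, both integers exceed $\min\{0,\sigma\}$, and (5) follows.

For our signing $\sigma\ge1$, so some prefix has sum at least $h/3+1$. By (4), the loss is at least $h/6$.

*Instance 2.* We use the standard Hadamard example from discrepancy theory. Let $H$ be a $d\times d$ Hadamard matrix with columns indexed by $E_1$. The tree is a star with leaves $(i,\pm1)$ for $1\le i\le d$, and hyperedge $e$ consists of the leaves $(i,H_{ie})$. Since $\|H\chi\|_2^2=d^2$, some row $i$ and sign $\epsilon$ satisfy $\epsilon(H\chi)_i\ge\sqrt d$. For $S=\{(i,\epsilon)\}$ we get

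$$\chi(\delta_{E_1}(S))=\big(\chi(E_1)+\epsilon(H\chi)_i\big)/2\ge\sqrt d/2,$$

and (4) applies. □

## 6 Remark

Condition 1 cannot be relaxed to the weak supermodularity used in [13], even for graphs. Take three terminals $t_1,t_2,t_3$ with pairwise requirement $k$, and $k$ disjoint triangles of unit-cost edges on new vertices. Join the $i$-th vertex of each triangle to $t_i$ by one zero-cost edge. Value $1/2$ on the triangle edges is feasible, so $\tau\le3k/2$. In a triangle with $j$ selected edges, at most $j+1$ vertices are touched. A solution of cost at most $\tau$ thus touches at most $5k/2$ triangle vertices, and some terminal has at most $5k/6$ edge-disjoint paths to the others.

Kumar and Swamy [9] asked whether additive guarantees extend to more general survivable network design problems. With the LP value as the budget, Theorem 1 gives such an extension, and this example excludes one to arbitrary pairwise requirements.

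Two questions remain. We have not removed the cost ratio $C$ from the third bound of Theorem 1, so a loss of $O(d_{\max}\log 2r_{\max})$ for arbitrary costs is not established here. Also, Theorem 3 concerns the budget $\tau$. It does not determine what a polynomial time algorithm can achieve when it may spend the integer optimum.
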